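# Limits of stable algorithms for the directed feedback vertex set problem on random digraphs, as a function of the maximal height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting a feedback vertex set (FVS) from a digraph leaves no directed cycle. Zhou's spin glass model gives the remaining vertices heights $1,\dots,D$ that increase along arcs. We ask how many vertices an algorithm can keep in an Erdős–Rényi digraph with $N$ vertices and large constant arc density $\alpha$. We consider stable algorithms, for which one random arc changes the output by at most $N^{1/2-c}$ vertices in root mean square. Write the best expected number as $\lambda_DN/\alpha$, and let $L=\ln\alpha$. For $D\le\sqrt L$ we prove that $\lambda_D-(1-2^{-D})L$ lies between $D/2-O(\ln L)$ and $O(D\ln^3L)$. For $3\sqrt{L\ln L}\le D\le\infty$ we prove that $\lambda_D=L+(1+o(1))\sqrt{L\ln L}$. A local algorithm achieves the lower estimates. Belief propagation-guided decimation, with truncated simplification and no final polishing, obeys the bound for $D=\infty$. It therefore keeps at most about half as many vertices as an optimal solution.

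## 1. Introduction

Acyclicity is a global constraint, and heights turn it into local ones. Zhou [1] built a spin glass model with maximal height $D$ on this idea and derived a belief propagation-guided decimation (BPD) algorithm from it. On random digraphs BPD and simulated annealing [2] returned feedback vertex sets of almost equal size, which suggested that both might be nearly optimal. The results improved with $D$, but with diminishing returns. Height models for feedback arcs were studied later by mean field and numerical methods [3, 4].

The true optimum is known to leading order. For large $\alpha$, the largest acyclic vertex set has $(2+o(1))N\ln\alpha/\alpha$ vertices, by the upper bound of Spencer and Subramanian [5] and Frieze's theorem [6] applied to the backward arcs of a fixed order. A greedy independent set for those backward arcs has half this size. Dutta and Subramanian [7] analysed a heuristic that adds a square-root number of vertices to the greedy solution. A term of that size does not change the density when $\alpha$ is constant.

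For independent sets, which are the case $D=1$, large classes of algorithms cannot pass half the optimum. Following Gamarnik and Sudan [8], this was proved to leading order for local algorithms by Rahman and Virág [9], and for low-degree algorithms by Wein [10] and by Huang and Sellke [11].

In this paper we determine what additional heights are worth to a stable algorithm at large $\alpha$. There are three regimes, with $L=\ln\alpha$ and sizes measured in units of $N/\alpha$.

- The first heights contribute $L/2,\ L/4,\ L/8,\dots$, to leading order.
- Further heights contribute on average one unit each, up to powers of $\ln L$.
- The gain saturates at $L^{1/2+o(1)}$ heights, where the total is $L+(1+o(1))\sqrt{L\ln L}$.

The gain beyond $L$ comes from leaving the internal order of large layers undecided and splitting them when new vertices require it.

Our bounds start from Wein's sequences of solutions with a prescribed number of new vertices [10]. Correlations are tuned through concentrated overlaps, as in [9, 12]. The main difficulty is the entropy of the *old* vertices and their heights, which is negligible at leading order but decisive here.

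The next section gives the definitions and the theorem. Section 3 proves the upper bounds, and Section 4 describes and analyses the algorithm. Section 5 treats BPD, and Section 6 concludes.

## 2. The directed FVS problem and stable algorithms

The random digraph $G$ has vertex set $V=\{1,\dots,N\}$. Each ordered pair of distinct vertices is an arc independently with probability $\alpha/N$. (In [1] the number of arcs is fixed instead.) Put
$$L=\ln\alpha,\qquad n=N/\alpha,\qquad \|X\|=|X|/n,$$
and call $\|X\|$ the *mass* of the set $X$. We first let $N\to\infty$, and "whp" means with probability tending to one in this limit. The constant $\alpha$ is always sufficiently large. Error terms in $L$ refer to $\alpha\to\infty$ and are uniform in $D$.

A set $S\subseteq V$ has *height at most $D$* if its vertices can be given heights $h_v\in\{1,\dots,D\}$ with $h_u<h_v$ on every arc $[u,v]$ inside $S$. These are the occupied sets of the legal configurations in [1]. For $D=\infty$ the condition says that $S$ is acyclic. The complement of $S$ is an FVS of relative size $\rho=1-\|S\|/\alpha$.

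An *algorithm of height $D$* maps a digraph and an independent random seed to a set $S$ of height at most $D$. It is *stable* if, for some $c>0$ and all large $N$,
$$\mathbb E\,|S(G+e)\,\triangle\,S(G-e)|^2\le N^{1-c}. \tag{1}$$
Here $e$ is a uniformly random ordered pair, and both runs use the same seed. This is a mean-square variant of average sensitivity [13]. Running time is unrestricted.

An algorithm is *local* if its decision at each vertex depends only on the seed and on a labelled neighbourhood of radius independent of $N$. All degrees are at most $\ln N$ except with probability $N^{-\omega(1)}$, so local algorithms are stable.

Let $\lambda_D$ be the supremum of $\limsup_N\mathbb E\|S\|$ over stable algorithms of height $D$.

**Theorem.**

*(a) For $1\le D\le\sqrt L$,*
$$\frac D2-O(\ln L)\ \le\ \lambda_D-(1-2^{-D})L\ \le\ O(D\ln^3L).$$

*(b) For $3\sqrt{L\ln L}\le D\le\infty$,*
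$$\lambda_D=L+(1+o(1))\sqrt{L\ln L}.$$

*In both parts a local algorithm achieves the lower estimate.*

In particular, if $D=\lfloor L^\theta\rfloor$ with fixed $\theta>0$, then
$$\lambda_D=L+L^{\min\{\theta,1/2\}+o(1)}.$$

## 3. Upper bounds on the occupied mass

### 3.1 Tools

We say that a choice among at most $e^{nH}$ possibilities has *entropy* at most $H$. Factors $e^{o(N)}$, such as those from choosing cardinalities, are omitted. Choosing a subset of mass at most $y$ from a set of mass at most $W$ has entropy at most
$$y\ln(W/z)+z\qquad(0<z\le W). \tag{2}$$
Indeed, the number of such subsets times $(z/W)^{yn}$ is at most $(1+z/W)^{Wn}$. We take $z=1$ unless stated otherwise.

A *coupled family* is a collection of digraphs, each distributed as $G$, in which the vectors of arc indicators of different ordered pairs are independent. The number of members must be bounded independently of $N$.

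Suppose that $xn^2$ distinct ordered pairs are each required to be absent from a specified member. This has probability at most $e^{-nx}$, and we call $x$ the *cost* of the requirement. By the union bound, structures whose cost exceeds their entropy by a positive constant whp do not occur.

**Lemma 1.** *Let $W\ge1$ be fixed. Let $U$ be independent of $G$, with $\|U\|\le W$ whp. Then whp every acyclic subset of $U$ has mass less than $4\ln W+7$. In particular, whp every acyclic set has mass less than $5L$.*

*Proof.* A topological order of a larger subset gives two disjoint sets of equal mass $y\ge2\ln W+3$, with no arc from the second to the first. Their entropy is at most $2y\ln W+2$, and their cost is $y^2\ge2y\ln W+9$. ∎

To prove upper bounds we may pass to a subsequence of $N$ and fix the seed. By Markov's inequality, all but a fraction $N^{-c/2}$ of seeds satisfy (1) with $c/2$ in place of $c$. Masses are at most $\alpha$, so one of these seeds preserves the mean mass up to a vanishing loss.

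For finite $D$, let $h_v$ be the number of vertices of a longest directed path in $S$ ending at $v$, and put $h_v=0$ outside $S$. This is a local function of $G$ and $S$. Hence (1) also holds for the Hamming distance between height vectors, with a smaller $c$. For $D=\infty$, let $h$ denote just the indicator of $S$.

**Lemma 2.** *Run a deterministic stable algorithm on a coupled family with $r$ members. Let $X$ be the set of vertices whose vector $(h^1_v,\dots,h^r_v)$ lies in a prescribed set. Then $\|X\|-\mathbb E\|X\|\to0$ in probability, uniformly over the coupling.*

*Proof.* Resampling the indicators of one ordered pair changes a given member with probability at most $2\alpha/N$, independently of all other pairs. The Efron–Stein inequality and (1) give $\operatorname{Var}|X|\le\alpha r^2N^{2-c}$. ∎

We use the following couplings. Give each ordered pair $e$ an independent uniform label $\xi_e\in[0,1]$.

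- A *$t$-copy* of $G$ agrees with $G$ on the pairs with $\xi_e\le t$ and is sampled afresh elsewhere.
- A *$t$-path* $(G(\tau))_{\tau\ge0}$ starts at a fresh $t$-copy and resamples each pair with $\xi_e>t$ at rate one.

All parameters $t$ and $\tau$ below are chosen from expectations. They may depend on $N$ but are not random, so the sampled digraphs form a coupled family. For fixed $N$, expectations are continuous in these parameters.

### 3.2 Bounded height

We prove the upper bound in (a). Let $D\le\sqrt L$ and set
$$J=\lceil\log_2L\rceil,\quad K=2^J,\quad \delta=30\ln^2L,\quad \mu=(J+2)\delta,\quad \Lambda=L+(D+2)\mu+1.$$
Since $\mu=O(\ln^3L)$, it suffices to rule out $\mathbb E\|S\|\ge(1-2^{-D})\Lambda$. Assume this inequality holds.

**Selecting heights.** List the mean masses of the height classes as $s_1\ge\dots\ge s_D$, and let $\sigma_j=s_1+\dots+s_j$. If $\sigma_j+s_j<\Lambda$ for every $j$, then $\sigma_j<(\Lambda+\sigma_{j-1})/2$. This gives $\sigma_D<(1-2^{-D})\Lambda$, contrary to assumption.

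So $\sigma_j+s_j\ge\Lambda$ for some $j$. Keep only the $j$ largest classes, and from now on let $S$ be their union. Writing $S^i$ for the class of height $i$, every remaining height satisfies
$$\mathbb E\|S\|+\mathbb E\|S^i\|\ge\Lambda. \tag{3}$$
In particular $\mathbb E\|S\|\ge L/2$. Define the *cut* at height $i$ by
$$P^i=\{(u,+):u\in S,\ h_u\le i\}\cup\{(u,-):u\in S,\ h_u\ge i\}.$$
For $v\in S^i$, the element $(u,+)$ forbids the arc $[v,u]$, and $(u,-)$ forbids $[u,v]$. By (3), $\mathbb E\|P^i\|\ge\Lambda$.

**Growing a pool.** Start with the pool $U=S(G)$ and enlarge it in $\lceil L^7\rceil$ rounds. Each round will add mean mass at most $K\mu\le L^2/2$. By Lemma 2, whp each addition has mass at most $L^2$ and the pool has mass at most $L^9$.

At the start of a round consider
$$\max_i\ \mathbb E\|S^i(G')\setminus U\|,$$
where $G'$ is a fresh $t$-copy. This is zero at $t=1$. At $t=0$, Lemma 1 shows that it is at least $(L/2-O(\ln L))/D>\mu$. Choose $t$ at which it equals $\mu$, and a height $i$ attaining the maximum.

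Take a fresh $t$-path and put $A(\tau)=S^i(G(\tau))\setminus U$. Jointly with the earlier digraphs, each $G(\tau)$ is distributed as a fresh $t$-copy. So for all $\tau$,
$$\mathbb E\|A(\tau)\|=\mu,\qquad \mathbb E\|P^i(G(\tau))\cap(U\times\{+,-\})\|\ge\Lambda-(D+1)\mu=L+\mu+1. \tag{4}$$

Let $q_t(v)$ be the conditional probability that $v\in S(G)$, given all labels and the indicators in $G$ of the pairs with $\xi_e\le t$. It is also the conditional probability, given everything sampled so far, that $v\in S(G')$ for a fresh $t$-copy $G'$.

For $1\le k<K$, let $2^{\nu(k)}$ be the largest power of two dividing $k$, and put
$$b_k=(\nu(k)+1)\delta,\qquad b_0=\mu.$$
We choose times $0=\tau_0<\tau_1<\dots<\tau_{K-1}$ in turn. Write
$$A_k=A(\tau_k),\qquad V_k=\bigcup_{j<k}A_j,\qquad \phi_k(\tau)=\mathbb E\|A(\tau)\setminus V_k\|.$$
At step $k\ge1$ there are two cases.

- If $\mathbb E\sum_{v\in V_k}q_t(v)\ge\delta n$, *abort* the round and add $V_k$ to the pool.
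- Otherwise $\lim_{\tau\to\infty}\phi_k(\tau)>\mu-\delta>b_k$, while $\phi_k(\tau_{k-1})=0$. Let $\tau_k$ be the *last* time at which $\phi_k=b_k$.

If the round is completed, add $V_K$ to the pool.

Taking the last time forces recently added vertices to reappear. For $k\ge1$ let $k'=k-2^{\nu(k)}$ and $Y_k=A_k\cap(V_k\setminus V_{k'})$. Since $\phi_{k'}\ge b_{k'}$ from time $\tau_{k'}$ onwards,
$$\mathbb E\|Y_k\|=\phi_{k'}(\tau_k)-\phi_k(\tau_k)\ge b_{k'}-b_k\ge\delta. \tag{5}$$

**Few rounds abort.** Suppose $F$ rounds abort, and let $Z$ be the union of the disjoint sets they add. Put $q^*(v)=\sup_tq_t(v)$. Since $q_t(v)$ is a martingale, Doob's inequality gives
$$\sum_v\mathbb E\,q^*(v)^2\le4\,\mathbb E|S|\le20Ln.$$
By Cauchy–Schwarz,
$$F\delta n\le\mathbb E\sum_{v\in Z}q^*(v)\le(FL^2n\cdot20Ln)^{1/2}.$$
Therefore $F\le L^3$.

**Counting a completed round.** By (4), (5) and Lemma 2, whp every completed round supplies sets $A_k\subseteq V\setminus U$ and $P_k\subseteq U\times\{+,-\}$, for $0\le k<K$, such that:

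1. $\|A_k\|\le\mu+1$, $\|V_K\|\le L^2$, and $\beta_k:=\|A_k\setminus V_k\|\ge\delta-1$;
2. $\|Y_k\|\ge\delta-1$ for $k\ge1$;
3. $|P_k|=\lceil(L+\mu)n\rceil$, and the arcs represented by $A_k\times P_k$ are absent from $G(\tau_k)$.

We compare the cost and entropy of such sequences, given any pool $U$ of mass at most $L^9$. For $k\ge1$ let
$$d_k=\min_{j<k}\|P_k\setminus P_j\|.$$
A vertex that first appears in $A_j$ has $|P_j|$ forbidden arcs from that step. If it lies in $Y_k$, it has at least $d_kn$ further forbidden arcs. For each value of $\nu(k)$ the intervals $[k',k)$ are disjoint, so a vertex lies in at most $J$ of the sets $Y_k$. The cost is therefore at least
$$(L+\mu)\sum_k\beta_k+\frac{\delta-1}{J}\sum_{k\ge1}d_k. \tag{6}$$

By (2), the entropies are at most:

- $L\beta_k+1$ for $A_k\setminus V_k$;
- $2(\mu+1)\ln L+1$ for $A_k\cap V_k$;
- $11L\ln L$ for $P_0$;
- $20d_k\ln L+2$ for $P_k$ with $k\ge1$.

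For the last item, specify the nearest earlier $P_j$ and the two differences. Each difference has mass $d_k$ and lies in a set of mass at most $L^{10}$.

We have $(\delta-1)/J\ge20\ln L$, so the second term of (6) pays for the terms $20d_k\ln L$. Since $K\ge L$, entropy minus cost is at most
$$11L\ln L+K\bigl[2(\mu+1)\ln L+4-\mu(\delta-1)\bigr]\le-1.$$

**Counting all rounds.** The forbidden pairs of a round join its new vertices to the earlier pool. Different rounds thus involve different pairs, and their costs add. The initial pool has entropy at most $5L^2+1$. An aborted round has entropy at most $L^3+1$. For the whole construction, entropy minus cost is at most
$$5L^2+1+L^3(L^3+1)-(L^7-L^3)<-1.$$
So whp no such structure exists, although the algorithm whp produces one. This contradiction proves the upper bound in (a). ∎

### 3.3 Unbounded height

Since $\lambda_D\le\lambda_\infty$, it suffices to prove the upper bound in (b) for $D=\infty$. Fix $0<\varepsilon<1$ and now set
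$$g=(1+\varepsilon)\sqrt{L\ln L},\qquad \lambda=L+g,\qquad K=\lceil L\rceil.$$
Suppose $\mathbb E\|S\|\ge\lambda+1$. Keep only the first $\lfloor\lambda n\rfloor$ vertices of the output, in order of index. This at most doubles symmetric differences. By Lemma 2 the resulting set whp has exactly this size.

Along a $0$-path choose outputs $S_0,\dots,S_K$, and write
$$U_k=\bigcup_{j<k}S_j,\qquad B_k=S_k\setminus U_k,\qquad O_k=S_k\cap U_k.$$
We can arrange $\mathbb E\|B_k\|=g$ for every $k\ge1$. Indeed, the mean mass outside $U_k$ is zero at the preceding time, and by Lemma 1 its limit is at least $\lambda-O(\ln L)$. Whp all $\beta_k:=\|B_k\|$ with $k\ge1$ lie in $[g-1,g+1]$, and the union of all the sets has mass at most $L^2$.

Cut a topological order of each $S_k$ into $Q=\lceil\sqrt L\rceil$ consecutive blocks of mass at most $2\sqrt L$. Step $k$ *tests* an unordered pair if its ends lie in different blocks of $S_k$. The backward arc of a tested pair is absent.

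Call a pair *late at step $k$* if it lies in $O_k$ and is first tested at step $k$. Let $x_kn^2$ be the number of these pairs, and let $X=\sum_kx_k$. Counting the tested pairs that meet $B_k$, and then the late pairs, shows that the cost is at least
$$\sum_{k=1}^K\beta_k\bigl(\lambda-\beta_k/2-2\sqrt L\bigr)+X. \tag{7}$$

The set $S_0$ with its blocks has entropy at most $2L^2$. At step $k$, the set $B_k$ and the block labels have entropy at most $\beta_kL+1+\lambda\ln Q$. Subtracting the $k$th term of (7) leaves
$$\tfrac12L\ln L-\tfrac12g^2+o(L\ln L)\le-\varepsilon L\ln L. \tag{8}$$

It remains to count the old parts $O_k$. By (2), each has entropy at most $3L\ln L$. This already excludes sequences with $X>L^2\ln^2L$, because
$$2L^2+3KL\ln L-L^2\ln^2L<-1.$$

Assume now that $X\le L^2\ln^2L$. At most $\sqrt L\ln^2L$ steps have $x_k>L^{3/2}$, and we fix which steps these are. We claim that at every other step, $O_k$ has entropy $O(L\ln\ln L)$ given the earlier sets and blocks. The argument is a one-vertex form of the container idea of Kleitman and Winston [14].

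At such a step, the number of pairs in $O_k$ not tested earlier is at most
$$(x_k+\lambda\sqrt L)n^2\le3L^{3/2}n^2.$$
Order the vertices by first appearance, breaking ties by index. Let $Y$ consist of the last $\lceil nL/\ln L\rceil$ vertices of $O_k$. By Markov's inequality, some $v\in Y$ has both of the following properties:

- its previously untested partners in $O_k$ have mass at most $18\sqrt L\ln L$;
- its partners in late pairs have mass at most $6L\ln^3L$.

Let $C$ be the set of vertices that precede $v$ and were tested with it before step $k$. This set is determined by $v$ and the earlier steps. If $v$ first appeared in $S_j$, then each member of $C$ either lies in $S_j$ or forms a late pair with $v$. Also, each vertex of $O_k\setminus C$ either lies in $Y$ or was not yet tested with $v$. Hence
$$\|C\|\le7L\ln^3L,\qquad \|O_k\setminus C\|\le2L/\ln L.$$
There are at most $N$ choices for $v$. By (2) with $z=L$, the set $O_k\cap C$ has entropy $O(L\ln\ln L)$. The set $O_k\setminus C$ has entropy at most $4L+1$. This proves the claim.

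Together with (8), entropy minus cost is now at most
$$2L^2+3L^{3/2}\ln^3L+O(KL\ln\ln L)-\varepsilon KL\ln L<-1.$$
This is again a contradiction, and the upper bound in (b) follows. ∎

## 4. A local algorithm

### 4.1 Description of the algorithm

The algorithm maintains an ordered list of disjoint layers, which become the height classes. An arc between placed vertices is *bad* unless it points from an earlier layer to a later one. At the end we delete the head of every bad arc, so the output is always legal.

Set
$$\ell=L-2\ln L,\qquad k=\lfloor\log_2\ell\rfloor,\qquad w=\lfloor\tfrac12\ln L-3\ln\ln L\rfloor,\qquad \eta=1/\lceil L^2\rceil.$$
Let $m$ be the largest integer with
$$w\,m(m+1)/2\le L-2L/\ln L. \tag{9}$$
Then $m\le\sqrt L$ and $mw=(1+o(1))\sqrt{L\ln L}$.

Each *round* examines a batch of unused vertices, taken in order of index, and accepts all that pass a test. If the limiting probability of passing is $\pi$, the batch has $\lfloor\eta n/\pi\rfloor$ vertices. The limiting masses and probabilities depend only on $\alpha$, as shown below, so the whole schedule is fixed in advance.

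**Building layers.** For $j=1,\dots,k$, append an empty layer $I_j$ and fill it during $\lfloor\ell2^{-j}\rfloor/\eta$ rounds. A vertex passes if it sends no arc to a placed vertex and receives none from $I_j$.

**Splitting layers.** For $a=1,\dots,m$, perform $w$ *stages* with parameter $a$. In a stage, let $I$ be the one among $I_1,\dots,I_k$ with the largest remaining limiting mass. Insert two empty layers directly after it, in the order $I,B,B'$. Call a vertex of $I$ *free* if it sends no arc to $B$.

The stage has $1/\eta$ rounds. A vertex $v$ passes if both of the following hold:

- it receives no arc from $B$ or a later layer;
- it sends exactly $a$ arcs to free vertices of $I$, and no other arc to $B$ or an earlier layer.

The accepted vertices join $B$, and their out-neighbours in $I$ move to $B'$.

The number of rounds does not depend on $N$, so the algorithm is local.

### 4.2 Analysis

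The arcs that meet a new batch are independent of all earlier decisions. Suppose that the placed vertices, the layer being filled and the free set have limiting masses $s$, $b$ and $f$. The Poisson limit gives
$$\pi=e^{-s-b}\quad\text{while building},\qquad \pi=e^{-s-b}\frac{f^a}{a!}\quad\text{while splitting}. \tag{10}$$
The accepted mass converges in probability to $\eta$.

In a splitting round, the accepted vertices point to independent uniform $a$-subsets of the free set. The test has not examined arcs from $I$ into the batch. So the moved mass converges to $f(1-e^{-a\eta/f})\le a\eta$, and the free mass changes by
$$f\ \longmapsto\ fe^{-a\eta/f}e^{-\eta}\ \ge\ (f-a\eta)e^{-\eta}. \tag{11}$$
By induction, all these masses converge to constants. We must check that there are enough vertices for the batches and that few arcs are bad.

**There are enough vertices.** While $I_j$ is being filled,
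$$s+b\le\ell(1-2^{1-j})+2\ell2^{-j}=\ell,$$
so $\pi\ge e^{-\ell}$. The building phase ends with total mass between $\ell-k-2$ and $\ell$.

By (9), all stages together move mass at most $L-2L/\ln L$. The $k\le1.5\ln L$ original layers therefore always retain total mass at least $2L/\ln L-O(\ln L)$. Each stage thus begins with a layer $I$ of mass at least $L/\ln^2L$. By (11), throughout the stage
$$f\ge\frac{L}{e\ln^2L}-a\ge\frac{L}{3\ln^2L},\qquad\text{so}\qquad \frac{f^a}{a!}\ge\Bigl(\frac fa\Bigr)^a\ge e^{aw}.$$
Each stage adds mass one, so $s\le\ell+aw$ and $b\le1$ during stages with parameter $a$. Now (10) gives $\pi\ge e^{-\ell-1}$.

The total accepted mass is less than $2L$. Hence the batches have total mass at most $2Le^{\ell+1}=2e\alpha/L$, which is less than $\|V\|=\alpha$.

**Few arcs are bad.** Arcs inside an original layer join vertices of the same batch. A moved vertex changes its relative position only with respect to vertices of its original layer and of the current layer $B$. Being free, it sends no arc to the earlier members of $B$.

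Every bad arc therefore joins two vertices accepted in the same round, or goes from a vertex moved in some round to a vertex accepted in that round. The test in that round examined neither kind. Their number per round is whp at most $(a+1)\eta^2n+o(N)$, with $a=0$ while building. The final deletion thus removes limiting mass at most $2L(\sqrt L+1)\eta<1$.

**The resulting mass.** The full algorithm uses $k+2mw\le3\sqrt{L\ln L}$ layers. Whp it keeps mass
$$L+mw-O(\ln L)=L+(1+o(1))\sqrt{L\ln L},$$
which completes the proof of (b).

For (a), stop early. If $D\le k$, the first $D$ layers give mass $(1-2^{-D})L-O(\ln L)$, and $D=O(\ln L)$. If $k<D\le\sqrt L$, stop after $\lfloor(D-k)/2\rfloor$ stages, which gives mass $L+D/2-O(\ln L)$. This completes the proof of the theorem. ∎

## 5. Comparison with belief propagation-guided decimation

BPD [1] repeats three operations. It performs a fixed number of message-updating sweeps in random order. It puts a fixed fraction $p$ of the active vertices into the FVS, choosing those with the highest probability of being unoccupied. It then simplifies the digraph by deactivating sources and sinks. A final polishing step returns redundant FVS vertices to the digraph. We break ties in the ranking by index.

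The output need not have height at most $D$, so the relevant bound is the one for unbounded height.

**Corollary.** *Limit the simplification in BPD to a fixed number of parallel passes per round, and omit the final polishing. For every maximal height and every re-weighting parameter, the FVS relative size satisfies*
$$\liminf_{N\to\infty}\mathbb E\rho\ \ge\ 1-\frac{L+(1+o(1))\sqrt{L\ln L}}{\alpha}.$$

*Proof.* Stop after a fixed number $R$ of rounds and put all active vertices into the FVS. This changes at most $(1-p)^RN$ decisions. It suffices to prove that the stopped algorithm is stable, apply the theorem, and let $R\to\infty$.

Compare the runs on $G+e$ and $G-e$. Let $X$ contain the ends of $e$ and all vertices whose status or outgoing messages have differed. A simplification pass or a computation of marginals spreads differences only to neighbours. If statuses and marginals agree outside a set $X'$, the two selections from the ranking differ in $O(|X'|)$ vertices.

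During a sweep, differences spread from $X$ only along paths whose subsequent vertices are updated in order. Let $W_j$ count the $j$-edge paths from a given vertex, ignoring directions. For every positive integer $r$,
$$\mathbb EW_j^r\le(2\alpha+2r)^{rj}.$$
To see this, trace $r$ paths step by step. Each step either follows one of at most $2r$ edges already used at the current vertex, or uses a new edge. New edges have total probability weight at most $2\alpha$.

A given path is correctly ordered with probability $1/j!$. By Minkowski's inequality, the number of vertices reached from one vertex has $r$-norm at most
$$\sum_{j\ge0}(2\alpha+2r)^j(j!)^{-1/r}<\infty.$$
For any $\gamma>0$, each operation therefore multiplies $|X|$ by at most $N^\gamma$, except with probability $N^{-\omega(1)}$. The number of operations is fixed, so (1) holds. ∎

The minimum FVS has relative size $1-(2+o(1))L/\alpha$ [5, 6]. At large $\alpha$, this version of BPD therefore deletes in expectation at least $(1-o(1))NL/\alpha$ more vertices than necessary, however large $D$ is.

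## 6. Conclusion

For stable algorithms on Erdős–Rényi digraphs of large constant arc density, a fixed maximal height $D$ allows occupied mass $(1-2^{-D}+o(1))\ln\alpha$. Without a height limit the threshold is $\ln\alpha+(1+o(1))\sqrt{\ln\alpha\ln\ln\alpha}$. To reach both of these terms, $(\ln\alpha)^{1/2+o(1)}$ heights are necessary and sufficient.

These results are asymptotic in $\alpha$ and do not settle the numerical gap observed in [1] for $\alpha\le20$. They do not cover all polynomial-time algorithms. In particular, we have not proved stability for BPD with unlimited simplification and polishing, or for the simulated annealing algorithm of [2]. The exact logarithmic factor in part (a) also remains open.
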